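# Conditional superexponential lower bounds for approximating Euclidean k-means, k-median and k-center

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $\varepsilon$, Euclidean $k$-means, $k$-median and $k$-center have $(1+\varepsilon)$ approximations in time $k^{O(k)}$ times a polynomial, with the dimension part of the input. We give conditional proofs that this dependence cannot be made single-exponential. Under randomized Gap-ETH, there is a constant $\varepsilon>0$ for which $k$-means and $k$-median require time $k^{\Omega(k/\log\log k)}$, even if $(1+\varepsilon)k$ centers may be opened. In particular, neither then has a polynomial-time approximation scheme for $k\le\log n$. Under ETH, a $1.001$ approximation for $k$-center cannot run in time $k^{o(k)}$ times a polynomial. The first bound is optimal up to a factor $\log\log k$ in the exponent, and the second is tight.

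## 1 Introduction

Euclidean clustering represents a data set by a few points of the surrounding space. An instance is a multiset $X$ of $n$ rational points in $\mathbb R^d$ and a positive integer $k$. For $z\ge1$ and a finite nonempty $S\subset\mathbb R^d$, put

$$\operatorname{cost}_z(S)=\sum_{x\in X}\min_{y\in S}\|x-y\|^z,\qquad \operatorname{opt}_z=\min_{|S|\le k}\operatorname{cost}_z(S).$$

The cases $z=1$ and $z=2$ are $k$-median and $k$-means. In $k$-center the objective is the largest distance. Centers are unrestricted, and $d$ is part of the input. We write $N$ for the input length.

For each fixed $\varepsilon$, all three problems have $(1+\varepsilon)$ approximations in time $k^{O(k)}\operatorname{poly}(N)$. The same dependence on $k$ occurs in the parameterized $(1+2/e+\varepsilon)$ approximation for metric $k$-median [9]. There it is avoidable: the recovery theorem of [19] attains that factor, on normalized metrics, in time single-exponential in the number of clusters still to be found. Logarithmically many clusters can therefore be recovered in polynomial time.

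One may hope that its combination of amortized sampling and subset dynamic programming also makes the Euclidean schemes single-exponential. Under standard hypotheses, we show that no method does.

### 1.1 Sums of distances

The Gap Exponential Time Hypothesis (Gap-ETH) is stated in Section 2.

**Theorem 1.1 (Sums of distances).** *Assume randomized Gap-ETH and fix $z\ge1$. There are constants $\varepsilon,c>0$ such that no randomized algorithm with running time*

$$2^{\,c\,k\log k/\log\log k}\operatorname{poly}(N)$$

*returns, with probability at least $2/3$, a set $S\subset\mathbb R^d$ satisfying*

$$|S|\le(1+\varepsilon)k,\qquad \operatorname{cost}_z(S)\le(1+\varepsilon)\operatorname{opt}_z.$$

*This holds already for $n=\Theta(k\log k/\log\log k)$ points in $\{0,1,2\}^d$ with $d\le(\log n)^{O(1)}$.*

On these instances the lower bound is $2^{\Omega(n)}$. Thus the dynamic program over all subsets of the input is essentially optimal, although an average cluster has $\Theta(\log n/\log\log n)$ points. For $k$-means and $k$-median, the known schemes take time $2^{o(n)}\operatorname{poly}(N)$ as soon as the average cluster size is $\omega(\log n)$.

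**Corollary 1.2 (Logarithmically many centers).** *Assume randomized Gap-ETH. For some $\varepsilon>0$, Euclidean $k$-means and $k$-median with $k\le\log n$ have no $(1+\varepsilon)$ approximation in time $N^{o(\log\log N/\log\log\log N)}$.*

The known schemes take time $N^{O(\log\log N)}$ in this range.

### 1.2 The maximum distance

For $k$-center a short separate argument gives the exact order of the exponent.

**Theorem 1.3 (Maximum distance).** *Assuming ETH, Euclidean $k$-center has no deterministic $1.001$ approximation in time $2^{o(k\log k)}\operatorname{poly}(N)$, even for $O(k^4)$ points in $\mathbb R^{2k}$.*

### 1.3 Prior work and the origin of the methods

Bădoiu, Har-Peled and Indyk [5] approximate $k$-center in time $2^{O(k\log k/\varepsilon^2)}dn$. Theorem 1.3 matches their dependence on $k$. It also applies to schemes for general norm objectives, such as [1], since these include $k$-center.

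Schemes for sums of distances were developed in [5, 15]. For fixed $\varepsilon$, time $k^{O(k)}\operatorname{poly}(N)$ follows for $k$-means from the weak coresets of [12]. For $k$-median it follows by enumerating the candidate centers of [5] on the coreset of [22].

Awasthi, Charikar, Krishnaswamy and Sinop [4] proved APX-hardness of Euclidean $k$-means by representing each edge of a vertex cover instance as a sum of two vertex vectors. See also [16], and [6] for $k$-median. We retain that representation. On bounded-degree graphs these reductions have $n=O(k)$, so the subset dynamic program prevents them from proving more than $2^{\Omega(k)}$.

The closest running-time results are those of Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [10] and of Karthik and Minzer [14]. They study the joint dependence on $k$ and $\varepsilon$, and conditionally exclude time $2^{(k/\varepsilon)^{1-\beta}}\operatorname{poly}(N)$ for fixed $\beta>0$. At constant accuracy, those bounds leave a $2^{O(k)}$ algorithm possible. Theorem 1.1 excludes time $2^{f(\varepsilon)k}\operatorname{poly}(N)$ for every function $f$. The lower bound of [7] concerns the length of candidate lists rather than arbitrary algorithms. Fine-grained bounds for $k$-center in low dimension appear in [8].

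Two further ingredients are borrowed. Controlling distances in an interleaved code by rank and generalized Hamming weights [24] is the method of Gopalan, Guruswami and Raghavendra [13]. Codes with exponentially many minimum-weight words were found in [3], but we need only nearly minimum weight, which a random code supplies.

Our covering lemma is a form of the Rödl nibble [21], analyzed through a branching process as in Spencer [23]. Covers with growing edge size are treated in [2]. We prove the version needed here. Theorem 1.3 starts from the permutation clique problem of Lokshtanov, Marx and Saurabh [17].

### 1.4 Proof overview

In the usual reduction, one center selects one vertex of a cover. We make one center select $q$ vertices, where $q$ is nearly logarithmic. This divides the number of centers by $q$ without making the instance easier.

Section 3 constructs unit vectors organized into lines of $q$ vectors. Two vectors on a good line have a fixed positive inner product, nearly the largest that occurs. Any three vectors with comparable pairwise inner products are collinear. Each vector lies on at least $2^{Cq}$ good lines, for a large constant $C$. None of the geometric margins depends on $q$.

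We place the vertices of a graph on these vectors at random. The reduction does not know a vertex cover, but the image of any fixed cover is a random set. Section 4 shows that there are enough good lines to cover almost all of it with little waste.

Section 5 creates one data point per edge. A small vertex cover gives a cheap clustering with one center per line. Conversely, a cheap cluster consists mostly of edges touching one line, so a cheap clustering gives a small set of vertices covering almost every edge.

Section 6 treats $k$-center independently.

## 2 Conventions and reduction to sparse vertex cover

Logarithms have base two. ETH asserts that 3-SAT on $M$ variables has no deterministic $2^{o(M)}$-time algorithm.

Randomized Gap-ETH [11, 18] asserts that, for some constants $c_0,\delta_0>0$, no bounded-error algorithm solves the following problem in time $O(2^{c_0M})$. Given a 3-CNF formula with $M$ variables and $O(M)$ clauses, decide whether it is satisfiable or every assignment violates at least a $\delta_0$ fraction of its clauses.

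**Lemma 2.1 (Sparse gap vertex cover).** *Assume randomized Gap-ETH. There are constants $c_1>0$, $0<\delta<1$ and $\Delta$ for which the following problem has no bounded-error $O(2^{c_1\nu})$-time algorithm. The input is a graph on $\nu$ vertices, with degrees between $1$ and $\Delta$, and an integer $h\le\nu$. One must distinguish:*

- *YES: some $h$ vertices cover every edge;*
- *NO: every set of at most $h+\delta\nu$ vertices leaves at least $\delta\nu$ edges uncovered.*

*Proof.* The expander replacement of [20] has linear size and bounds the number of occurrences of each variable. It preserves satisfiability and retains a constant gap $\delta_1$. Let the resulting formula have $M'$ clauses, each written with three literals.

Make a triangle for each clause, with one vertex per literal occurrence, and join complementary occurrences. Put $\nu=3M'$, $h=2M'$ and $\delta=\delta_1/6$. A satisfying assignment gives an independent set of size $M'$, whose complement is a cover.

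Suppose that at most $h+\delta\nu$ vertices leave fewer than $\delta\nu$ edges uncovered. Adding an endpoint of each such edge gives a cover. Its complement is independent and has more than $(1-\delta_1)M'$ vertices, so some assignment satisfies more than that many clauses. ∎

## 3 A space with many short lines

### 3.1 A binary code

Given $g_1,\dots,g_L\in\mathbb F_2^\ell$ and a subspace $W\subseteq\mathbb F_2^\ell$, let $\zeta(W)$ be the fraction of indices $i$ for which $g_i$ is orthogonal to $W$. Write $\zeta(v)$ when $W$ is spanned by $v$.

**Lemma 3.1 (Many nearly lightest words).** *For every $0<\tau\le1/1000$ there is $\alpha>0$ with the following property. For a suitable $L\le6\ell$, a uniformly random list $g_1,\dots,g_L$ satisfies, with probability $1-o(1)$ as $\ell\to\infty$:*

1. *$\zeta(v)\le3/4+\tau$ for every $v\ne0$;*
2. *$\zeta(v)\ge3/4$ for at least $2^{\alpha\ell}$ nonzero vectors $v$;*
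3. *$\zeta(W)\le3/5$ whenever $\dim W\ge2$.*

*These properties can be checked in time $2^{O(\ell)}$.*

*Proof.* Let $\mathrm{KL}$ denote binary relative entropy, put $I(p)=\mathrm{KL}(p\,\|\,1/2)$, and take

$$L=\lceil \ell/I(3/4+\tau/2)\rceil .$$

The function $I$ is strictly increasing on $[0.75,0.751]$, with values between $0.188$ and $0.191$. For fixed $W$, the variable $L\zeta(W)$ is binomial with success probability $2^{-\dim W}$.

By the Chernoff and union bounds, the first property fails with probability at most $2^{\ell-LI(3/4+\tau)}=o(1)$.

For the third property it suffices to consider dimension two. Since $\mathrm{KL}(3/5\,\|\,1/4)>0.395>2\cdot0.191$, the failure probability is at most $2^{2\ell-0.395L}=o(1)$.

For $v\ne0$, the event $\zeta(v)\ge3/4$ has probability $2^{-L(I(3/4)+o(1))}$. The expected number of such vectors is therefore $2^{(2\alpha-o(1))\ell}$, where

$$2\alpha=1-\frac{I(3/4)}{I(3/4+\tau/2)}>0.$$

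Distinct nonzero binary vectors are linearly independent, so these events are pairwise independent. Chebyshev's inequality gives the second property. Enumerating pairs of vectors checks all three. ∎

### 3.2 Interleaving and embedding

Fix a list with these properties, positive integers $b,r,s$, and put $q=2^b$. The set of *locations* is

$$\Omega=[r]\times\mathbb F_2^{b\times\ell},\qquad m=|\Omega|=rq^\ell .$$

The *agreement* of $(j,A)$ and $(j,A')$ is the fraction of indices $i$ with $Ag_i=A'g_i$. It equals $\zeta(W)$, where $W$ is the row space of $A-A'$. Locations with different first entries have agreement zero. Two distinct locations are *near* if their agreement exceeds $11/15$.

A *line* with direction $v\ne0$ is a set

$$\{(j,A+uv^{\mathsf T}):u\in\mathbb F_2^b\}.$$

It has $q$ locations, and any two of them have agreement $\zeta(v)$. Call it *good* if $\zeta(v)\ge3/4$. A nonzero binary matrix $uv^{\mathsf T}$ determines $v$, so two distinct locations lie on at most one line. Every location lies on the same number $D\ge2^{\alpha\ell}$ of good lines.

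**Lemma 3.2 (Near triples are collinear).** *Two near locations lie on a line, and each location is near at most $B=q2^\ell$ others. Any three pairwise near locations lie on one line.*

*Proof.* A difference of rank at least two gives agreement at most $3/5$. Near locations therefore have the same first entry and differ by a matrix of rank one. This proves the first sentence.

For three pairwise near locations, write two of the differences as $uv^{\mathsf T}$ and $u'v'^{\mathsf T}$. If $v=v'$, the locations are collinear. Suppose $v\ne v'$. If also $u\ne u'$, the third difference has rank two, which is impossible. Hence $u=u'$, and the third direction is $v+v'$.

Each $g_i$ is orthogonal either to all of $v,v',v+v'$ or to exactly one of them. Consequently

$$\zeta(v)+\zeta(v')+\zeta(v+v')=1+2\zeta(\operatorname{span}\{v,v'\})\le 11/5.$$

The three terms cannot all exceed $11/15$. ∎

Take a Euclidean space with coordinates indexed by $[r]\times[L]^s\times(\mathbb F_2^b)^s$. Let $\phi(j,A)$ equal $L^{-s/2}$ on the coordinates

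$$(j;\ i_1,\dots,i_s;\ Ag_{i_1},\dots,Ag_{i_s}),\qquad i_1,\dots,i_s\in[L],$$

and zero elsewhere. This is a nonnegative unit vector. The inner product of two such vectors is the $s$-th power of their agreement.

Put $\rho=(3/4)^s$. Suppose $\eta>0$ satisfies

$$(44/45)^s\le\eta,\qquad (1+4\tau/3)^s\le1+\eta. \tag{3.1}$$

For distinct locations $\omega,\omega'$ we then have

$$\begin{aligned}
\langle\phi(\omega),\phi(\omega')\rangle&\le(1+\eta)\rho&&\text{always},\\
\langle\phi(\omega),\phi(\omega')\rangle&\le\eta\rho&&\text{if they are not near},\\
\langle\phi(\omega),\phi(\omega')\rangle&\ge\rho&&\text{if they lie on a good line}.
\end{aligned}\tag{3.2}$$

## 4 Covering a random set by lines

**Lemma 4.1 (Economical cover).** *For every $0<\beta<1$ there are $C$ and $q_0$ such that the following holds. Consider a family of $q$-element subsets, called lines, of an $m$-element set. Suppose that two points lie on at most one line and every point lies on exactly $D$ lines, where $q\ge q_0$ and $D\ge2^{Cq}$. Let $Y$ be a uniformly random set of $h$ points. With probability at least $9/10$, some collection of at most $(h+\beta m)/q$ lines covers all but $\beta m$ points of $Y$.*

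*Proof.* Put $\theta=h/m$. We may assume $\theta>\beta$, since otherwise no line is needed. Let $Y_0$ contain each point independently with probability $\theta$. Adding or deleting uniformly random points couples it to $Y$ with $\mathbb E|Y\triangle Y_0|\le\sqrt m$.

Set $\sigma=\beta/100$, choose an integer $R$ with $e^{-\sigma R}\le\beta/100$, and put

$$p_j=\theta e^{-\sigma j},\qquad \mu_j=\sigma p_j^{\,1-q},\qquad \mu=\sum_{j<R}\mu_j .$$

For each $0\le j<R$, give every line an independent Poisson number of marks labeled $j$, with mean $\mu_j/D$. In round $j$, accept every mark labeled $j$ whose line is contained in $Y_j$. Delete the points on these lines to obtain $Y_{j+1}$. Lines accepted in the same round may overlap.

**The process on a tree.** First consider a random tree of lines. For every $j$, each point has a Poisson number, of mean $\mu_j$, of child lines marked $j$. Each child line has $q-1$ new points. Points belong to $Y_0$ independently with probability $\theta$.

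We claim that the root belongs to $Y_j$ with probability $p_j$. This holds for $j=0$. A line marked $j$ has no effect before round $j$. Until then, the subtrees at its $q-1$ new points evolve as independent copies of the whole tree, independently of everything outside them.

By induction, the number of lines marked $j$ at the root whose other points all lie in $Y_j$ is Poisson with mean $\mu_jp_j^{q-1}=\sigma$. It is independent of whether the root lies in $Y_j$. The root therefore lies in $Y_{j+1}$ with probability $p_je^{-\sigma}=p_{j+1}$. The expected number of marks accepted at the root in round $j$ is $\sigma p_j$.

**Transfer to the given family.** The outcome at the root is determined by the first $R$ levels. Their expected number of points is at most $(1+q\mu)^R=2^{O_\beta(q)}$. Choose $C$ so that $(1+q\mu)^R\le D^{1/20}$.

Explore the given family from a fixed point in breadth-first order, to depth $R$. When processing a point, draw fresh marks on all $D$ lines through it and use them to grow the tree. On lines containing no previously processed point, use them also as the actual marks. Draw membership in $Y_0$ when a point is discovered.

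Declare failure in any of three cases:

- a fresh mark falls on a line containing another point already discovered;
- two fresh marks fall on one line;
- more than $D^{1/4}$ points are discovered.

Without failure, the explored neighborhood is exactly the tree.

Each discovered point lies on at most one line through the point being processed. The first two cases therefore have probability at most $(D^{1/4}\mu+\mu^2)/D$ per step. The third has probability at most $D^{-1/5}$, by Markov's inequality. The total failure probability is at most $3D^{-1/5}$.

The number of marks accepted at the fixed point is at most a Poisson variable of mean $\mu$. By Cauchy–Schwarz, failure contributes at most $(1+\mu)\sqrt{3D^{-1/5}}=o(1)$ to its expectation, as $q\to\infty$.

Let $K$ be the total number of accepted marks. Summing over points, and using $\sigma/(1-e^{-\sigma})\le1+\sigma$, gives

$$\mathbb E[qK]\le\bigl(\theta(1+\sigma)+o(1)\bigr)m,\qquad \mathbb E|Y_R|\le\bigl(e^{-\sigma R}+o(1)\bigr)m. \tag{4.1}$$

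**Obtaining both bounds together.** Define

$$Z=qK-|Y_0|+2|Y_R|+|Y\triangle Y_0|.$$

Since $qK\ge|Y_0|-|Y_R|$, we have $Z\ge|Y_R|+|Y\triangle Y_0|$. Thus $Z$ is nonnegative and bounds the number of uncovered points of $Y$. Also $qK\le h+Z$.

As $m>D$, Equation (4.1) gives $\mathbb EZ\le\beta m/10$ for large $q$. Markov's inequality completes the proof. ∎

## 5 The reduction for sums of distances

### 5.1 Choosing the constants

Take $\delta,\Delta$ from Lemma 2.1 and put

$$\gamma=\frac{\delta}{2\Delta},\qquad \eta=\frac{\gamma}{56},\qquad \beta=\frac{\eta}{3\Delta}.$$

Choose $s$ so that the first inequality of (3.1) holds and $z\rho\le\eta$. Then choose $\tau\le1/1000$ so that the second holds. Take $\alpha$ from Lemma 3.1 and $C$ from Lemma 4.1. Finally set

$$\varepsilon=z\rho\gamma/16.$$

None of these constants depends on the input.

Let $(G,h)$ be an instance from Lemma 2.1, with $\nu$ sufficiently large. Let $q$ be the largest power of two not exceeding

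$$\frac{\alpha}{2C}\cdot\frac{\log\nu}{\log\log\nu},$$

and put $\ell=\lfloor\log_q\nu\rfloor-1$ and $r=\lceil\nu/q^\ell\rceil$. Then $\ell=(1+o(1))\log\nu/\log\log\nu$, so

$$\nu\le m\le(1+1/q)\nu,\qquad r\le q^2,\qquad D\ge2^{Cq},\qquad B=\nu^{o(1)}. \tag{5.1}$$

The reduction samples and checks the list in Lemma 3.1. It aborts if the check fails.

### 5.2 Random placement and the data points

Choose a uniformly random injection $\pi:V(G)\to\Omega$. Call two vertices near when their images are near. Two vertex-disjoint edges are *linked* if an endpoint of one is near an endpoint of the other. An edge *touches* a line if one of its endpoints is mapped into that line.

An *accident* is any of the following:

- an edge whose endpoints are near;
- two disjoint edges with two different near pairs between them;
- three pairwise disjoint edges, with a near pair chosen between each two, such that the chosen pairs do not form a triangle.

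Delete every edge that takes part in an accident, and call the others *retained*. The reduction aborts if more than $\sqrt\nu$ edges are deleted.

**Lemma 5.1 (Few accidents).** *With probability $1-o(1)$, at most $\sqrt\nu$ edges are deleted. If retained edges $e,f$ are linked, some line is touched by every retained edge linked to both.*

*Proof.* Prescribe $j\le3$ pairs of vertices forming a forest. Revealing the images along the forest shows that all $j$ pairs are near with probability at most $(2B/m)^j$.

An accident on $j$ edges prescribes such a forest with $j$ pairs, and there are $O(\nu^j)$ choices for it. The expected number of accidents is therefore $O(B^3)=\nu^{o(1)}$. Markov's inequality proves the first assertion.

Linked retained edges $e,f$ have exactly one near pair, which determines a line. If a retained edge is linked to both, the three near pairs form a triangle. By Lemma 3.2, its third vertex is mapped into the same line. ∎

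For each retained edge $e=uv$, create the point

$$x_e=\frac{\phi(\pi(u))+\phi(\pi(v))}{\sqrt2}.$$

The number of points and the number of centers satisfy

$$\nu/2-\sqrt\nu\le n\le\Delta\nu/2,\qquad k:=\left\lfloor\frac{h+\beta m}{q}\right\rfloor+1.$$

All inner products are nonnegative. By (3.2) and the absence of accidents,

$$1\le\|x_e\|^2\le1+\eta\rho, \tag{5.2}$$

and, for disjoint retained edges,

$$\langle x_e,x_f\rangle\le\frac\rho2\,\mathbf 1[e,f\text{ are linked}]+2\eta\rho. \tag{5.3}$$

### 5.3 A vertex cover gives a cheap clustering

**Lemma 5.2 (Completeness).** *In the YES case, with probability at least $9/10-o(1)$, the reduction does not abort and*

$$\operatorname{opt}_z\le\bigl(1-z\rho(1/4-\eta)\bigr)n .$$

*Proof.* Fix a cover of size $h$. Its image under $\pi$ is a uniformly random $h$-subset of $\Omega$. By Lemma 4.1 and (5.1), with probability at least $9/10$, at most $k-1$ good lines cover all but $\beta m$ of its locations. At most $\Delta\beta m\le\eta n$ retained edges then touch none of these lines.

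Open the origin and, for each chosen line $\Lambda$, the center

$$y_\Lambda=\frac1{q\sqrt2}\sum_{\omega\in\Lambda}\phi(\omega).$$

If $\Lambda$ has direction $v$, put $\kappa=1/q+(1-1/q)\zeta(v)^s$. Then $\kappa\ge\rho$ and $\|y_\Lambda\|^2=\kappa/2$. An edge $e$ touching $\Lambda$ has $\langle x_e,y_\Lambda\rangle\ge\kappa/2$, and hence

$$\|x_e-y_\Lambda\|^2\le1+\eta\rho-\rho/2.$$

Assign every other point to the origin, at squared distance at most $1+\eta\rho$.

Write these two upper bounds as $1+a_e$. Then $|a_e|\le\rho$, and the average of the $a_e$ is at most $-\rho/2+3\eta\rho/2$. Since $z\rho\le\eta$,

$$(1+a_e)^{z/2}\le e^{za_e/2}\le1+\frac{za_e}2+\frac{z\rho\eta}4.$$

Averaging proves the lemma. ∎

### 5.4 A cheap clustering gives an almost complete cover

We prove the lower bound for $z=1$ first. The next lemma shows that, for nearly orthogonal vectors, no center does appreciably better than the centroid estimate.

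**Lemma 5.3 (Distance to an arbitrary center).** *Let $x_1,\dots,x_p$ have norm at least one and nonnegative inner products. Suppose every row of their Gram matrix has average at most $w<1/4$, and let $g$ be the average of all its entries. Then every $y$ satisfies*

$$\frac1p\sum_i\|x_i-y\|\ge1-\frac{g}{2(1-4w)}.$$

*Proof.* Put $t=\|y\|^2$ and $a_i=2\langle x_i,y\rangle/(1+t)$. Then $\|x_i-y\|^2\ge(1+t)(1-a_i)$, and consequently

$$\|x_i-y\|\ge\sqrt{1+t}\,\bigl(1-a_i/2-a_i^2/2\bigr).$$

For $a_i\le1$, this follows from $u\ge u^2(3-u^2)/2$ with $u=\sqrt{1-a_i}$. For $a_i>1$, the right side is negative.

The centroid has squared norm $g$, so the average of $\langle x_i,y\rangle$ is at most $\sqrt{gt}$. The largest eigenvalue of the Gram matrix is at most its largest row sum, so the average of $\langle x_i,y\rangle^2$ is at most $wt$. It follows that

$$\frac1p\sum_i\|x_i-y\|\ge\frac{1+t-\sqrt{gt}-2wt}{\sqrt{1+t}}.$$

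Now use

$$\sqrt{gt}\le\frac{(1-4w)t}{2}+\frac{g}{2(1-4w)}$$

and $1+t/2\ge\sqrt{1+t}\ge1$. ∎

**Lemma 5.4 (Soundness).** *In the NO case, whenever the reduction does not abort, every set $S$ of at most $(1+\varepsilon)k$ centers satisfies*

$$\operatorname{cost}_z(S)\ge\bigl(1-z\rho(1/4-\gamma/4+6\eta)\bigr)n .$$

*Proof.* Assign each point to a nearest center, and regard each nonempty cluster $T$ as a set of retained edges. Let $\lambda_T$ be the fraction of the $|T|^2$ ordered pairs in $T$ that are linked.

**Decoding one line from each cluster.** We claim that some line is touched by at least $(2\lambda_T-1)|T|$ edges of $T$. We may assume $\lambda_T>1/2$.

Consider the graph on $T$ whose adjacent pairs are the linked pairs. Its average degree is $\lambda_T|T|$. Over its adjacent pairs $e,f$, the average of $\deg(e)+\deg(f)$ is

$$\frac{2\sum_e\deg(e)^2}{\sum_e\deg(e)}\ge2\lambda_T|T|.$$

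Some adjacent pair therefore has at least $(2\lambda_T-1)|T|$ common neighbors. Lemma 5.1 supplies the line.

**Using the budget.** The lines obtained from all clusters contain at most

$$(1+\varepsilon)kq\le(1+\varepsilon)(h+\beta m+q)\le h+\delta\nu$$

locations. By the NO promise, at least $\delta\nu-\sqrt\nu\ge\delta\nu/2\ge2\gamma n$ retained edges touch none of them. Thus $\sum_T(2\lambda_T-1)|T|\le(1-2\gamma)n$, or

$$\sum_T\lambda_T|T|\le(1-\gamma)n. \tag{5.4}$$

**Summing the cluster costs.** Clusters with fewer than $4\Delta/(\eta\rho)$ points contain $O(k)=o(n)$ points in total. We bound their cost below by zero.

Let $T$ be any other cluster. Each row of its Gram matrix has at most $2\Delta$ entries corresponding to equal or intersecting edges. Each such entry is at most $2$, so together they contribute at most $\eta\rho$ to the row average.

By (5.3), every row average is at most $\rho/2+3\eta\rho\le\rho$, and

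$$g\le\rho\lambda_T/2+3\eta\rho.$$

Moreover $g/(1-4\rho)\le g+8\rho^2\le g+8\eta\rho$. Lemma 5.3 shows that the average distance in $T$ is at least

$$1-\rho\lambda_T/4-11\eta\rho/2.$$

Together with (5.4), this gives, for large $\nu$,

$$\operatorname{cost}_1(S)/n\ge1-\rho(1/4-\gamma/4+6\eta).$$

By convexity, $\operatorname{cost}_z(S)/n\ge(\operatorname{cost}_1(S)/n)^z$. Bernoulli's inequality finishes the proof. ∎

### 5.5 Running time and scope

*Proof of Theorem 1.1.* The bounds in Lemmas 5.2 and 5.4 differ by

$$z\rho(\gamma/4-7\eta)n=2\varepsilon n,$$

and the smaller is at most $n$. Run the algorithm described in the theorem and evaluate its cost to additive error $\varepsilon n/4$. This separates the two cases. If the reduction aborts, answer NO.

A NO instance is never accepted, and a YES instance is accepted with probability at least $1/2$. Constantly many repetitions give bounded error.

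The reduction takes polynomial time. Multiplying all points by $\sqrt{2L^s}$ puts them in $\{0,1,2\}^d$, where $d=r(Lq)^s=(\log\nu)^{O(1)}$. Also

$$k=\Theta(\nu/q),\qquad n=\Theta(\nu)=\Theta(k\log k/\log\log k).$$

For sufficiently small $c$, the total running time is $O(2^{c_1\nu})$. This contradicts Lemma 2.1. ∎

*Proof of Corollary 1.2.* Repeat each point of the preceding instance $2^k$ times. Approximation ratios are unchanged, and $k$ is now at most the logarithm of the number of points. The new input length is $N=2^{\Theta(k)}$. The excluded running time is therefore $2^{o(k\log k/\log\log k)}$, contrary to Theorem 1.1. ∎

We do not know whether the factor $\log\log k$ can be removed. In our construction, each location lies on $2^{\Theta(\ell)}$ good lines, which supports lines of size $q=\Theta(\ell)$. Interleaving creates $2^{\ell\log q}$ locations. This is the source of the loss.

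## 6 A tight bound for k-center

In *$k\times k$ Permutation Clique*, the input is a graph on $[k]\times[k]$. The question is whether some permutation $\pi$ makes $\{(i,\pi(i)):i\in[k]\}$ a clique. Under ETH, this problem has no $2^{o(k\log k)}$-time algorithm [17].

*Proof of Theorem 1.3.* Let $e_1,\dots,e_k,f_1,\dots,f_k$ be the standard basis of $\mathbb R^{2k}$. Include the points $2e_i$ and $f_a$ for all $i,a$. For each nonadjacent pair $(i,a),(j,b)$ with $i<j$ and $a\ne b$, include the test point

$$p=\frac4{25}\Bigl(e_i+\frac{e_j}2-2f_a-f_b\Bigr).$$

Let $y_{i',a'}=e_{i'}+f_{a'}/2$ be the midpoint of $2e_{i'}$ and $f_{a'}$. Its squared distance from each of them is $5/4$. Since $\|p\|^2=4/25$, expansion gives

$$\|p-y_{i',a'}\|^2=\frac54+\frac4{25}\bigl(1-\chi(i',a')\bigr), \tag{6.1}$$

where

$$\chi(i',a')=2\cdot\mathbf 1[i'=i]+\mathbf 1[i'=j]-2\cdot\mathbf 1[a'=a]-\mathbf 1[a'=b].$$

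**A clique gives radius $\sqrt5/2$.** Given a permutation clique, open the points $y_{i,\pi(i)}$. They cover every $2e_i$ and $f_a$. Consider the test point above. If $\pi(i)\ne a$, then $\chi(i,\pi(i))\ge1$. Otherwise $\pi(j)\notin\{a,b\}$, so $\chi(j,\pi(j))=1$. In both cases (6.1) shows that $p$ is covered.

**A slightly larger radius still gives a clique.** Suppose $k$ balls of radius $R=1.001\sqrt5/2<1.12$ cover the instance. The points $2e_i$ have pairwise distance $2\sqrt2>2R$, so every ball contains exactly one of them.

If a ball contains $2e_i$ and $f_a$, the parallelogram identity puts its center within

$$\sqrt{R^2-5/4}<0.06$$

of $y_{i,a}$. For $a\ne a'$, the points $y_{i,a}$ and $y_{i,a'}$ have distance $1/\sqrt2$. Hence no ball contains two of the points $f_a$. The balls therefore determine a permutation $\pi$, and their centers are within $0.06$ of the points $y_{i,\pi(i)}$.

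Suppose $(i,\pi(i))$ and $(j,\pi(j))$ are nonadjacent. Their test point has $\chi(i',\pi(i'))=0$ for every $i'$. By (6.1), its distance from every center is at least

$$\sqrt{1.41}-0.06>1.12>R,$$

a contradiction. Thus $\pi$ gives a clique.

A $1.001$ approximation consequently decides Permutation Clique. The instance has $O(k^4)$ points and is constructed in polynomial time. ∎
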